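# Backward curves keep to their lanes: a sharp threshold for varifold tree inference from RNA velocity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentiation tree can be inferred by integrating a smoothed RNA velocity field backward from each cell and comparing the curves in squared varifold distance. The existing guarantee for this approach supposes that the curves of related cells coincide along their common ancestry. We ask what happens for the curves that are actually computed. We prove that they stay in parallel lanes, at distances proportional to the smoothing bandwidth, and that the lanes are determined by the branching fractions and directions. This gives an explicit limit for the dissimilarity, in every dimension and with noisy velocities. The limit is the path distance of the tree if and only if the bandwidth is negligible compared with the varifold scale. We determine, up to absolute constants, how small their ratio must be for neighbor-joining to recover the tree. At any fixed ratio, any binary tree can be mistaken for any other. Finally, we show that adding a mean-shift term to the integration controls this bias.

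## 1 Introduction

A single-cell sequencing experiment records a vector of expression levels for each cell. RNA velocity [1] adds an estimate of the time derivative of that vector. When the cells are differentiating, these data sample a vector field carried by a tree, and the task is to recover the tree.

### 1.1 Tree inference from integral curves

The VeloTree method of Maignant, Conrad and von Tycowicz [2] extends the observed velocities to the ambient space by kernel regression [4, 5] with a bandwidth $h$. It follows this field backward from each cell. Two cells are then compared through the squared varifold distance [6] between their curves, at a spatial scale $\sigma_x$ and an angular scale $\sigma_t$.

The supporting theory [2, 3] replaces these curves by the exact paths from the root in an embedded tree. For those paths, the dissimilarity becomes additive as $\sigma_x,\sigma_t\to0$, because the part shared by two paths cancels. However, distinct trajectories of a smooth field never meet, and a small $\sigma_x$ magnifies any gap between them. So how close do the computed curves come to each other, and which tree does their dissimilarity describe?

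### 1.2 Kernel smoothing near branch nodes

The statistical theory of integral curves of kernel estimators goes back to Koltchinskii, Sakhanenko and Cai [7], with recent extensions in [8, 9]. These limit theorems concern regular fields, and [9] allows branching only between the curves of separate fields. Meng and Wang [10] show that graph smoothing of RNA velocity can permanently weaken the contrast between daughter branches. Zhao and Ni [11] expand the score of a smoothed density at a junction of rays with distinct directions. Neither work follows trajectories through the junction. The effect found here is created at a junction but persists all the way to the root. It occurs even though every curve converges in $C^1$ to the correct path.

Two classical ideas lie behind our analysis. Mollification preserves conservation of flux, a fact used to decompose flows into curves [12, 13]. Also, the equation that we obtain at a junction is, after a change of variables, the probability flow of a Gaussian mixture [14, 15].

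### 1.3 Our results

We show that the curve of a cell $x$ follows the true path at a normal offset $hz_x+o(h)$, and we compute the *lane* $z_x$ (Theorem 1). In the plane, the lane of a leaf is the Gaussian quantile of its Shannon–Fano–Elias code point [16]. We deduce the limit of the dissimilarity as a function of $h/\sigma_x$ (Theorem 2). When $h/\sigma_x\to0$, this gives uniform consistency of the dissimilarity computed from data.

Consider binary trees whose branch nodes have depth at most $H$, whose shortest edge has length $\varepsilon$, and whose rarest lineage has fraction $m$. The threshold for recovery by neighbor-joining is

$$\sigma_x\asymp h\sqrt{(H/\varepsilon)\log(1/m)}$$

(Theorem 3). Below it, rare lineages can attract each other, much as long branches do in Felsenstein's example for parsimony [17]. No fixed ratio $\sigma_x/h$ works for all trees, and neither does the tuning rule of [2] (Theorem 4). A mean-shift term [18] removes the dependence on $H$ (Proposition 5).

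### 1.4 Organization of the article

Section 2 recalls the tools, and Section 3 specifies the procedure under study. Section 4 contains the limit theorems, and Section 5 applies them to tree reconstruction. The lemmas are proved in Appendix A.

## 2 Background

### 2.1 Varifold distance between curves

An oriented curve $\gamma$ with unit tangent $\vec t$ defines an element $\mu_\gamma$ of a Hilbert space [6], in which

$$\langle\mu_\gamma,\mu_{\tilde\gamma}\rangle=\iint_{\gamma\times\tilde\gamma}e^{-\|q-\tilde q\|^2/\sigma_x^2}\,e^{-\|\vec t(q)-\vec t(\tilde q)\|^2/\sigma_t^2}\,d\ell(q)\,d\ell(\tilde q).\tag{1}$$

The varifold distance is $\|\mu_\gamma-\mu_{\tilde\gamma}\|$. It is unchanged by reparameterization and by reversing both curves.

### 2.2 Distance-based tree inference

Given a dissimilarity $D$ and a root $x_0$, put

$$G(x,y)=\tfrac12\big(D(x_0,x)+D(x_0,y)-D(x,y)\big).$$

If $D$ is the path distance of a tree, the minimum of $G$ over the three pairs in any triple is attained at least twice. This is the four-point condition [19].

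We state reconstruction results for neighbor-joining [20], the algorithm from which the family-joining method [21] used in [2] is derived. The root is treated as one of the taxa. On four taxa $x_0,\dots,x_3$, neighbor-joining groups the pair among $x_1,x_2,x_3$ with the largest $G$. We also use the following result.

**Atteson's theorem [22].** *Let $S$ be a binary tree whose edges have length at least $\varepsilon>0$. If a dissimilarity on its leaves differs everywhere from the path distance by less than $\varepsilon/2$, then neighbor-joining returns the topology of $S$.*

## 3 Methods

### 3.1 Algorithm

The data are expression profiles $X_1,\dots,X_N$ and velocities $V_1,\dots,V_N$ in $\mathbb R^d$, with $d\ge2$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $g_h(q)=h^{-1}\varphi(\|q\|/h)$.

**Step 1.** Form the field

$$F(q)=\frac1N\sum_{i=1}^N g_h(q-X_i)\big(V_i+\lambda(q-X_i)\big).\tag{2}$$

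For $\lambda=0$, this is a positive multiple of the regression field of [2], so it has the same integral curves. The fixed parameter $\lambda\ge0$ is the strength of the correction studied in Section 5.3.

**Step 2.** From a point $x$, follow $-F$ until the curve reaches a small fixed disc, normal to the tree at its root and meeting the tree only there. Call this curve $\gamma_x$, and orient it toward $x$.

**Step 3.** Compute

$$\Delta(x,y)=\frac{\|\mu_{\gamma_x}-\mu_{\gamma_y}\|^2}{\sqrt\pi\,\sigma_x}.$$

The normalization has no effect on neighbor-joining.

### 3.2 Parameters

Throughout, as $N\to\infty$,

$$h\to0,\qquad Nh^3/\log N\to\infty,\qquad \sigma_x\to0,\qquad h=O(\sigma_t).$$

Except in Theorem 4, we also assume that

$$h/\sigma_x\to\eta\in[0,\infty],\qquad \sigma_x/\sigma_t\to\theta\in[0,\infty).$$

This covers both a fixed $\sigma_t$, as in the experiments of [2], and $\sigma_t\asymp\sigma_x$, as in its theory.

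In [2], $\sigma_x$ is set to ten times the largest distance between the points where the backward curves stop. We call this the *spread rule*.

## 4 Theoretical guarantees

### 4.1 Assumptions

Let $T\subset\mathbb R^d$ be a finite embedded tree with root $x_0$. A single edge, the *trunk*, leaves the root. Every other node is a leaf or a branch node with at least two daughter edges, and there is at least one branch node. For $x\in T$, let $\xi_x:[0,|x|]\to T$ be the unit-speed path from $x_0$ to $x$. We write $x\wedge y$ for the last common point of $\xi_x$ and $\xi_y$.

**Assumption 1.** The edges are embedded arcs of class $C^2$ up to their endpoints, and they meet only at common nodes. The paths $\xi_x$ are $C^1$.

Let $\vec t$ be the unit tangent and $\kappa$ the curvature vector. Choose a $d\times(d-1)$ matrix $E$ whose columns form an orthonormal basis of the normal space at $x_0$. Transport it along $T$ by $E'=-\vec t\,\kappa^{\mathsf T}E$. This gives a continuous orthonormal normal frame, the Bishop frame [23].

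**Assumption 2.** Let $\xi_1,\dots,\xi_k$ be the daughters of a branch node $b$, parameterized by arc length from $b$. There are distinct $a_1,\dots,a_k\in\mathbb R^{d-1}$ and a function $\omega\in C^1[0,\infty)$, with $\omega(0)=\omega'(0)=0$ and $\omega'>0$ on $(0,\infty)$, such that

$$\xi_j'(s)-\xi_i'(s)=\omega'(s)\big(E(b)(a_j-a_i)+o(1)\big)\qquad(s\downarrow0).$$

This holds with $\omega(s)=s^2/2$ whenever the daughters have distinct curvature vectors at $b$. It also holds for two smooth daughters with any finite order of contact.

**Assumption 3.** The pairs $(X_i,V_i)$ are independent and identically distributed. The $X_i$ have density $\rho$ with respect to arc length on $T$. The $V_i$ are bounded, and $\mathbb E[V_i\mid X_i]=u(X_i)\vec t(X_i)$. On each closed edge, $\rho$ and $u$ are positive and continuous. They may jump at nodes.

The *flux* is $f=\rho u$. If $f_j$ is its initial value on the $j$th daughter of a node, the *branching fractions* at that node are $p_j=f_j/\sum_l f_l$. We call the pairs $(p_j,a_j)$ at all nodes the *branching data*. Let $m_x$ be the product of the branching fractions along $\xi_x$.

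### 4.2 Results

Let $e$ be the $i$th daughter of a branch node, and put $a_{ji}=a_j-a_i$. We associate with $e$ the equation

$$\frac{d\zeta}{dU}=B_e(U,\zeta):=\frac{\sum_j p_j\,a_{ji}\,e^{-\|\zeta-Ua_{ji}\|^2/2}}{\sum_j p_j\,e^{-\|\zeta-Ua_{ji}\|^2/2}},\qquad U\ge0.\tag{3}$$

**Lemma 1.** *For each $z\in\mathbb R^{d-1}$, exactly one solution of (3) tends to $z$ as $U\to\infty$. Write $\Psi_e(z)$ for its value at $U=0$.*

*(a) The maps $\Psi_e$ are injective, and those of sibling edges have disjoint ranges.*

*(b) At a binary node, let $p$ be the fraction of $e$ and let $\nu=a_{ji}/\|a_{ji}\|$, where $j$ is the other daughter. Then*

$$\Psi_e(z)=z+\big(\psi_p(z\cdot\nu)-z\cdot\nu\big)\nu,\qquad \psi_p(t)=\Phi^{-1}\big(p\,\Phi(t)\big).\tag{4}$$

*Moreover, $0<\psi_p'\le1$, the map $\Psi_e$ is 1-Lipschitz, and $\|\Psi_e(z)\|^2\le\|z\|^2+2\log(1/p)$.*

*Proof.* See Appendix A.

The *lane* $z_x:[0,|x|]\to\mathbb R^{d-1}$ is defined backward from $z_x(|x|)=0$. Along edges it solves $z_x'=\lambda z_x/u$. On passing from an edge $e$ to its mother edge, it jumps from $z$ to $\Psi_e(z)$. For $\lambda=0$, lanes are therefore constant on each edge.

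**Theorem 1.** *There is a constant $R$, depending only on the combinatorial tree and its branching data, such that the following holds almost surely. For all large $N$ and all $x\in T$, the curve $\gamma_x$ has a parameterization*

$$\gamma_x(s)=\xi_x(s)+h\,E(\xi_x(s))\,Z_x(s),\qquad 0\le s\le|x|,\qquad \|Z_x(s)\|\le R.$$

*For every $x$, we have $Z_x(s)\to z_x(s)$ whenever $\xi_x(s)$ is not a branch node.*

For example, let $T$ be planar and binary, and let $\lambda=0$. By (4), crossing a node replaces $\Phi(z)$ by $p\Phi(z)$ for the daughter on the negative side, and by $1-p+p\Phi(z)$ for the other, where $p$ is that daughter's own fraction. Order the leaves from the negative to the positive side. By induction, the lane of a leaf $x$ on the trunk is

$$z_x=\Phi^{-1}\Big(\sum_{y\prec x}m_y+\frac{m_x}2\Big).\tag{5}$$

Thus each lineage occupies its own share of the Gaussian cross-section of the trunk, and its curve runs through the median of that share.

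Let $w=(1+\theta^2\|\kappa\|^2)^{-1/2}$, and let $d_T$ be the path distance on $T$ for the length element $w\,d\ell$. For $\theta=0$, this is the ordinary path distance.

**Theorem 2.** *Let $\lambda=0$. The following statements hold almost surely.*

*(i) If $\eta=0$, then $\Delta\to d_T$ uniformly on $T\times T$.*

*(ii) If $0<\eta<\infty$, then $\Delta$ converges pointwise to*

$$D_\eta(x,y)=d_T(x,y)+2\int_0^{|x\wedge y|}\Big(1-e^{-\eta^2\|z_x(s)-z_y(s)\|^2}\Big)\,w(\xi_x(s))\,ds.\tag{6}$$

*For every $T$, this limit violates the four-point condition.*

*(iii) If $\eta=\infty$, and neither of $x,y$ is an ancestor of the other, then $\Delta(x,y)\to d_T(x_0,x)+d_T(x_0,y)$. In particular, the limit on the leaves is a star.*

The proofs rest on three further lemmas. The first is the only probabilistic step. Everything else is deterministic on its event, so $\sigma_x$ and $\sigma_t$ may depend on the data.

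**Lemma 2.** *Let $J(q)=\int_T g_h(q-y)\big(f(y)\vec t(y)+\lambda\rho(y)(q-y)\big)\,d\ell(y)$. Almost surely, $F-J=o(h)$ uniformly within distance 1 of $T$.*

*Proof.* See Appendix A.

Fix an edge $e$ with unit-speed parameterization $\xi:[0,\ell]\to T$. The curve $q=\xi+hEZ$ has derivative $(1-h\kappa\cdot EZ)\xi'+hEZ'$. Suppose that $\xi'\cdot F(q)>0$ and $h\kappa\cdot EZ<1$. Then this curve is a reparameterized integral curve of $F$ precisely when

$$Z'=\Lambda(s,Z):=\frac{1-h\kappa\cdot EZ}{h}\;\frac{E^{\mathsf T}F(q)}{\xi'\cdot F(q)}.\tag{7}$$

Put $U(s)=\omega(s)/h$, where $\omega$ belongs to the initial node of $e$. For the trunk, put $U=0$, $B_e=0$ and $\Psi_e=\mathrm{id}$.

**Lemma 3.** *Fix $R>0$. Uniformly for $\|Z\|\le R$:*

*(a) $\xi'\cdot F(q)$ is eventually bounded below by a positive constant and $E^{\mathsf T}F(q)\to0$, uniformly on $[0,\ell]$;*

*(b) $\Lambda(s,Z)\to\lambda Z/u$, uniformly on compact subsets of $(0,\ell)$.*

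*Moreover,*

$$\int_0^\ell\sup_{\|Z\|\le R}\big\|\Lambda(s,Z)-\lambda Z/u-U'(s)B_e(U(s),Z)\big\|\,ds\to0.\tag{8}$$

*Proof.* See Appendix A.

*Proof of Theorem 1.* The field $B_e$ is smooth and bounded. Since $a_{ii}=0$ and the other $a_{ji}$ are nonzero, on each bounded set of $Z$ we have

$$\|B_e(U,Z)\|+\|\partial_ZB_e(U,Z)\|\le Ce^{-cU^2}.\tag{9}$$

Here and below, $c$ and $C$ are positive constants independent of $N$.

We first bound the solutions. Solve (7) toward decreasing $s$, starting from any $s_0\in[0,\ell]$ with $\|Z(s_0)\|\le R_0$. Choose $U_0$ such that

$$\int_{U_0}^\infty\sup_{\|Z\|\le R_0+2}\|B_e(U,Z)\|\,dU\le1,$$

and put $R_1=R_0+2+U_0\sup\|B_e\|$. The term $\lambda Z/u$ can only reduce $\|Z\|$ as $s$ decreases. Hence, as long as $\|Z\|\le R_1$, equation (8) gives

$$\|Z(s)\|\le R_0+\int_s^{s_0}U'\,\|B_e(U,Z)\|+o(1).$$

For large $N$, it follows that $\|Z\|<R_0+2$ while $U\ge U_0$, and that $\|Z\|<R_1$ afterwards. The solution therefore reaches $s=0$. Since $E$ is continuous at nodes, we can repeat the argument on the mother edge. Finitely many repetitions give the parameterization and the constant $R$, uniformly in $x$.

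We next identify the limit. Fix $s_0>0$ and suppose that $Z(s_0)$ converges. Let $z$ solve $z'=\lambda z/u$ on $[0,s_0]$ with that limit as its value at $s_0$. For each $\delta>0$, (9) gives $\int_\delta^{s_0}U'\|B_e\|\to0$. By (8) and Grönwall's inequality, $Z\to z$ uniformly on $[\delta,s_0]$.

Let $\zeta$ be the solution of (3) that tends to $z(0)$, and compare $Z(s)$ with $\zeta(U(s))$ on $[0,\delta]$. By (9), the Lipschitz constant of $U'B_e(U,\cdot)$ has an integral bounded independently of $h$. Grönwall's inequality gives

$$\|Z(0)-\zeta(0)\|\le C\big(\|Z(\delta)-\zeta(U(\delta))\|+\lambda\delta\big)+o(1).$$

Letting $N\to\infty$ and then $\delta\to0$ shows that $Z(0)\to\Psi_e(z(0))$. Induction over the edges from $x$ to the root completes the proof. ∎

**Lemma 4.** *Suppose that $\eta<\infty$, and that $\lambda=0$ or $\theta=0$. Then*

$$\frac{\langle\mu_{\gamma_x},\mu_{\gamma_y}\rangle}{\sqrt\pi\,\sigma_x}\to\int_0^{|x\wedge y|}e^{-\eta^2\|z_x-z_y\|^2}\,w\,ds,\tag{10}$$

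*uniformly in $x,y$ if $\eta=0$. If instead $\eta=\infty$ and $\lambda=0$, the limit is $d_T(x_0,x)$ when $x=y$, and $0$ when neither point is an ancestor of the other.*

*Proof.* See Appendix A.

*Proof of Theorem 2.* All three limits follow by expanding the square in $\Delta$ and applying Lemma 4.

It remains to show that the four-point condition fails in (ii). The function $G$ associated with $D_\eta$ is the right side of (10). By Lemma 1(a), some daughter $e$ of the first branch node has $\Psi_e(0)\ne0$. Take $x$ inside $e$, and put $k=e^{-\eta^2\|\Psi_e(0)\|^2}\in(0,1)$. Take $y,y'$ on the trunk, at $d_T$-depths $0<t<t'$. Then

$$G(y,y')=t,\qquad G(x,y)=kt,\qquad G(x,y')=kt'.$$

The minimum is attained only once. ∎

## 5 Consequences for tree inference

In this section $T$ is binary. Let $m$ be the smallest $m_x$ over its leaves. Let $H$ be the largest depth of a branch node and $\varepsilon$ the smallest length of an edge, both measured with $d_T$. Lemma 1(b) gives $\|z_x\|^2\le2\log(1/m)$, and so

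$$\|z_x(s)-z_y(s)\|^2\le8\log(1/m).\tag{11}$$

We take $\lambda=0$ until Section 5.3. The phrase "neighbor-joining returns" means that it does so from $\Delta$, almost surely, for all large $N$.

### 5.1 Rare lineages attract each other

**Theorem 3.** *Let $\eta<\infty$, and apply neighbor-joining to the root and the leaves.*

*(i) If $\eta^2H\log(1/m)<\varepsilon/32$, it returns the true tree.*

*(ii) There is an absolute constant $C_0$ with the following property. For all $0<m\le1/4$ and $H\ge2\varepsilon>0$, there is a planar tree with three leaves and these parameters on which it returns a wrong tree whenever $\eta^2H\log(1/m)>C_0\varepsilon$.*

*Proof.* (i) By (6) and (11), on the root and the leaves we have

$$0\le D_\eta-d_T\le16\eta^2H\log(1/m)<\varepsilon/2.$$

Atteson's theorem applies.

(ii) Let the path from $x_0$ to a leaf $x_1$ be straight. Attach two congruent parabolic arcs tangentially, on its positive side. The first starts at depth $L=H-\varepsilon$ and ends at $x_3$. The second starts at depth $H$ and ends at $x_2$. Make the three terminal edges longer than $\varepsilon$. The true tree groups $x_1$ with $x_2$.

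Take $u=1$, and choose $\rho$ constant on each edge so that $x_1,x_2,x_3$ have fractions $1-2m$, $m$, $m$. By (5), their lanes on the trunk are

$$z_1=\Phi^{-1}(\tfrac12-m),\qquad z_2=\Phi^{-1}(1-\tfrac{3m}2),\qquad z_3=\Phi^{-1}(1-\tfrac m2).$$

Put $\alpha=z_2-z_1$ and $\beta=z_3-z_2$. The interval $[z_1,z_2]$ has Gaussian measure $(1-m)/2\ge3/8$, so $\alpha\ge\frac38\sqrt{2\pi}>0.93$.

By symmetry, $\beta=t-\psi_{1/3}(t)$ with $t=\Phi^{-1}(3m/2)$. This is nondecreasing in $m$, because $\psi_{1/3}'\le1$. Therefore

$$\beta\le\Phi^{-1}(3/8)-\Phi^{-1}(1/8)<0.84,$$

and $\alpha^2-\beta^2\ge\alpha^2/6$. Since $\alpha^2\sim2\log(1/m)$ as $m\to0$, there is an absolute $c_0>0$ such that $\alpha^2-\beta^2\ge c_0\log(1/m)$ for all $m\le1/4$.

The maps $\Psi_e$ are 1-Lipschitz, so the lanes of $x_1$ and $x_2$ are also at least $\alpha$ apart on the inner edge. As $w=1$ on straight edges, (10) gives

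$$G(x_1,x_2)\le He^{-\eta^2\alpha^2},\qquad G(x_1,x_3)=Le^{-\eta^2(\alpha+\beta)^2},\qquad G(x_2,x_3)=Le^{-\eta^2\beta^2}.$$

The last value is strictly the largest as soon as $\eta^2(\alpha^2-\beta^2)>\log(H/L)$. Since $\log(H/L)\le2\varepsilon/H$, we may take $C_0=2/c_0$. Neighbor-joining then groups the two rare leaves $x_2$ and $x_3$. ∎

To illustrate, take $m=1/4$ in this example. The gaps on the trunk are $\alpha\approx0.993$ and $\beta\approx0.832$, and the gap on the inner edge is about $1.398$. With $\sigma_x=h$, the wrong tree is returned once the trunk is about $1.11$ times as long as the inner edge. With the spread rule applied to the three leaves, it must be about $1100$ times as long. The factor ten chosen in [2] thus gives substantial protection, although the next result shows that it does not give consistency.

### 5.2 Any tree can be mistaken for any other

**Theorem 4.** *Let $S$ and $S'$ be rooted binary trees with leaves labeled $1,\dots,n$, where $n\ge3$, and let $0<\eta_0\le\eta_1<\infty$. There is a model satisfying Assumptions 1–3, on a binary tree $T\subset\mathbb R^n$ with at most $2n$ leaves, such that:*

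- *the subtree spanned by the root and $n$ marked leaves has topology $S$;*
- *whenever $h/\sigma_x$ eventually lies in $[\eta_0,\eta_1]$, neighbor-joining on the root and the marked leaves returns $S'$.*

*The model can also be chosen so that $S'$ is returned under the spread rule, applied to any finite sets of starting points in $T$ that contain the marked leaves.*

*Proof.* We choose lanes that encode $S'$, and then realize them on a tree of shape $S$.

*Target lanes.* Give the edges of $S'$ positive lengths $\ell_e$ that put all leaves at the same depth. Take orthonormal vectors $\mathbf e_e$ indexed by these edges. Let $z_i=\sum\sqrt{\ell_e}\,\mathbf e_e$, where the sum runs along the path to leaf $i$. Then $\|z_i-z_j\|^2$ is twice the height of $i\wedge j$ above the leaves of $S'$. Each $z_i$ involves its own terminal edge, so these points are affinely independent. Place them isometrically in $\mathbb R^{n-1}$.

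*Branching data.* We claim that any affinely independent family $(z_i)$, indexed by the leaves of a rooted binary tree, can be realized as their lanes on the trunk. We allow one extra leaf to be grafted onto each terminal edge. The proof is by induction on the number of leaves.

Suppose there is one leaf, with target $z$. If $z=0$, nothing is needed. Otherwise, graft a sibling, and give the original leaf the parameters $\nu=-z/\|z\|$ and $p=2\Phi(-\|z\|)$. By (4), its lane is $\Phi^{-1}(p/2)\nu=z$.

With more leaves, the first branch node splits them into sets $I_1$ and $I_2$. By affine independence, some affine function equals $-1$ on the first group of targets and $1$ on the second. Thus there are a unit vector $\nu$ and numbers $t_1<t<t_2$ such that $z_i\cdot\nu=t_k$ for $i\in I_k$. Choose

$$a_2-a_1=\nu,\qquad p_1=\Phi(t),\qquad p_2=\Phi(-t).$$

By (4), the maps of the two daughters have ranges $\{z\cdot\nu<t\}$ and $\{z\cdot\nu>t\}$. Each acts as a translation on every hyperplane orthogonal to $\nu$. Each group of targets therefore has an affinely independent preimage, and the induction hypothesis applies to both subtrees. This proves the claim, which we apply to $S$.

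*Embedding.* Start with a straight trunk. At each node, draw daughter 1 as a tangent segment and daughter 2 as a tangent circular arc with initial curvature vector $E(a_2-a_1)$. Take successive edges short enough to avoid the earlier ones and to keep all tangents within $\pi/4$ of the trunk direction. The trunk can then be prolonged backward to any length $L$. Take $u=1$ and $\rho(x)$ proportional to $m_x$.

*Dissimilarity.* On the root and the marked leaves, (6) gives $D_\eta=L\,d_\eta'+O(1)$, where

$$d_\eta'(x_0,i)=1,\qquad d_\eta'(i,j)=2-2e^{-\eta^2\|z_i-z_j\|^2}.$$

The remainder is at most twice the total length of the edges other than the trunk, whatever $L$, $\eta$ and $\theta$ may be.

Now $d_\eta'$ is a path distance on $S'$: place each branch node or leaf of height $\tau$ at depth $e^{-2\eta^2\tau}$. Its edge lengths have a positive lower bound for $\eta\in[\eta_0,\eta_1]$. For large $L$, the limit $D_\eta$ therefore satisfies Atteson's condition for $S'$ throughout this interval. Every subsequence has a further subsequence along which $h/\sigma_x$ and $\sigma_x/\sigma_t$ converge, so Theorem 2 gives the first assertion.

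Under the spread rule, Theorem 1 gives $5\|z_1-z_2\|\le\sigma_x/h\le20R$ for large $N$. Neither bound depends on $L$, so we may choose $\eta_0$ and $\eta_1$ from them before choosing $L$. ∎

### 5.3 Making the lanes merge

For $\lambda>0$, backward integration of (2) also pulls the curve toward the local mean of the data. The lanes then approach each other exponentially.

**Proposition 5.** *Let $\lambda>0$, $\eta<\infty$ and $\theta=0$, and put $\bar u=\sup u$. Almost surely, for all $x,y\in T$,*

$$0\le\lim_{N\to\infty}\Delta(x,y)-d_T(x,y)\le\frac{8\eta^2\bar u\log(1/m)}{\lambda}.$$

*If $\lambda>16\eta^2\bar u\log(1/m)/\varepsilon$, neighbor-joining on the root and the leaves returns the true tree, whatever its depth.*

*Proof.* By Lemma 4, the limit is still given by (6). The damping only reduces $\|z_x\|$, so (11) remains valid. Between $x\wedge y$ and the root, both lanes undergo the same damping and the same 1-Lipschitz maps. Hence

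$$\|z_x(s)-z_y(s)\|^2\le8\log(1/m)\,e^{-2\lambda(|x\wedge y|-s)/\bar u}.$$

Insert this in (6) and use $1-e^{-t}\le t$. The last assertion follows from Atteson's theorem. ∎

## 6 Conclusion

Kernel smoothing keeps the lineages of a differentiation tree apart along their whole common history. The squared varifold distance measures this separation together with the path distance, as described by (6). The spatial scale must therefore be large compared with the bandwidth, by a factor that grows with the relative depth of the tree and the rarity of its lineages.

Our analysis concerns exact integration, with expression profiles on the tree and noise in the velocities. It does not cover the preliminary denoising in [2], or the output of family-joining on all $N$ cells. We also do not claim that the condition $Nh^3/\log N\to\infty$ is optimal.

## Appendix A Proofs

Each path $\xi_x$ is an injective unit-speed $C^1$ curve. By compactness, $\|\xi_x(s)-\xi_x(s')\|\ge c|s-s'|$, uniformly in $x$. Let $\gamma$ be any curve satisfying such an inequality, and let $\gamma(s_q)$ be a point of it nearest to $q$. The triangle inequality gives

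$$\|q-\gamma(s)\|\ge\tfrac12\|\gamma(s)-\gamma(s_q)\|\ge c|s-s_q|.\tag{12}$$

Applying this to the finitely many paths to the leaves, we obtain, uniformly in $q$,

$$\int_T g_h(q-y)\,\|q-y\|^k\,d\ell(y)\le Ch^k\qquad(k=0,1).\tag{13}$$

### Proof of Lemma 1

Consider continuous functions on $[U_0,\infty)$ with values in the closed unit ball about $z$. By (9), for all large $U_0$ the map

$$\zeta\mapsto z-\int_{\,\cdot}^\infty B_e(v,\zeta(v))\,dv$$

is a contraction of this set. This gives existence and uniqueness near infinity. Since $B_e$ is smooth and bounded, the solution extends uniquely to $[0,\infty)$.

(a) The function $Y(U)=\zeta(U)+Ua_i$ satisfies

$$Y'=\frac{\sum_jp_ja_j\,e^{-\|Y-Ua_j\|^2/2}}{\sum_jp_j\,e^{-\|Y-Ua_j\|^2/2}},$$

an equation that does not depend on $i$. Thus $Y(0)=\Psi_e(z)$ determines $Y$. It then determines both $a_i=\lim Y/U$ and $z=\lim(Y-Ua_i)$.

(b) Write $a_{ji}=a\nu$ with $a>0$. The field $B_e$ is parallel to $\nu$, and $t=\zeta\cdot\nu$ satisfies

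$$t'=\frac{a(1-p)\varphi(t-aU)}{p\varphi(t)+(1-p)\varphi(t-aU)}.$$

Hence $p\Phi(t)+(1-p)\Phi(t-aU)$ is constant in $U$. Comparing its values at zero and at infinity gives $\Phi(t(0))=p\Phi(z\cdot\nu)$, which is (4).

The function $\varphi/\Phi$ is decreasing, and $\psi_p(t)<t$. Therefore

$$\psi_p'(t)=\frac{p\varphi(t)}{\varphi(\psi_p(t))}=\frac{(\varphi/\Phi)(t)}{(\varphi/\Phi)(\psi_p(t))}\in(0,1].$$

This proves the Lipschitz bound. Taking logarithms in $p\varphi(t)\le\varphi(\psi_p(t))$ gives $\psi_p(t)^2\le t^2+2\log(1/p)$, which is the last assertion. ∎

### Proof of Lemma 2

We have $\mathbb EF=J$. On the region considered, each term $g_h(q-X_i)(V_i+\lambda(q-X_i))$ is bounded by $C/h$ and is $C/h^2$-Lipschitz in $q$. By (13), its second moment is at most $C/h$. For $0<\delta<1$, Bernstein's inequality applied to each coordinate gives

$$\mathbb P\big(\|F(q)-J(q)\|>\delta h\big)\le2d\,e^{-c\delta^2Nh^3}.$$

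Take an $h^4$-net of the region, with $O(h^{-4d})$ points. Passing from the net to the whole region adds an error $O(h^2)$. Since $Nh^3/\log N\to\infty$, the size of the net is at most polynomial in $N$, and the union bound is summable in $N$. The Borel–Cantelli lemma, applied to a sequence of values $\delta\downarrow0$, concludes the proof. ∎

### Proof of Lemma 3

Throughout, $q=\xi(s)+hEZ$ with $\|Z\|\le R$. Parts of $T$ at a fixed positive distance from $\xi(s)$ contribute $O(e^{-c/h^2})$ to $J(q)$.

*Inside the edge.* Let $s\in[\delta,\ell-\delta]$, and substitute $y=\xi(s+hr)$ in $J$. For each $r$, uniformly in $s$ and $Z$,

$$\frac{q-y}h\to EZ-r\xi'(s),\qquad \frac{E^{\mathsf T}\xi'(s+hr)}h\to rE^{\mathsf T}\kappa,$$

where $E$ and $\kappa$ are evaluated at $\xi(s)$. The integrands below are dominated by $C(1+|r|)e^{-cr^2}$. We obtain

$$\xi'\cdot J\to fe^{-\|Z\|^2/2}$$

and

$$\frac{E^{\mathsf T}J}h\to e^{-\|Z\|^2/2}\int_{\mathbb R}\varphi(r)\big(frE^{\mathsf T}\kappa+\lambda\rho Z\big)\,dr=\lambda\rho\,e^{-\|Z\|^2/2}Z.$$

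Together with Lemma 2, this proves (b), and also (a) on $[\delta,\ell-\delta]$.

*Near a branch node $b$.* Put the origin of arc length at $b$, and extend every daughter $\xi_j$ to $s<0$ along the mother edge. Let $\xi=\xi_i$, so that negative values of $s$ describe the far end of the mother edge.

The differences $\Gamma_j=\xi_j-\xi_i$ vanish for $s\le0$. As $s\downarrow0$, Assumption 2 gives

$$\Gamma_j'=\omega'\,\big(E(b)a_{ji}+o(1)\big),\qquad \Gamma_j=\omega\,\big(E(b)a_{ji}+o(1)\big).$$

Fix a small $\delta_0>0$. For $|s|,|s'|\le2\delta_0$, the chord $\xi_j(s')-\xi_j(s)$ is nearly parallel to $\vec t(b)$. The vector $\Gamma_j(s)$ is zero or nearly orthogonal to $\vec t(b)$. Their sum therefore satisfies

$$\|\xi_j(s')-\xi(s)\|^2\ge c\big(|s'-s|^2+\|\Gamma_j(s)\|^2\big).$$

Since $\|q-\xi(s)\|\le Rh$, it follows that

$$g_h(q-\xi_j(s'))\le\frac Ch\exp\Big(-c\,\frac{|s'-s|^2+\|\Gamma_j(s)\|^2}{h^2}\Big).\tag{14}$$

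Let $|s|\le\delta_0$. Let $M_j$ be the integral of $g_h(q-y)f(y)$ over $\xi_j([0,2\delta_0])$, and let $M_0$ be its integral over $\xi([-2\delta_0,0])$. Put $M=M_0+\sum_{j\ge1}M_j$. The points of $\xi$ within arc length $h$ of $\xi(s)$ show that $M\ge c$.

In the integral defining $J$, replace $\xi_j'(s')$ by $\xi_j'(s)$ on each daughter, and $\xi'(s')$ by $\xi'(s)$ on the mother. These tangents are Lipschitz, so by (14) the error is $O(h)$. The term containing $\lambda$ is $O(h)$ by (13). With Lemma 2, this gives

$$F(q)=M\xi'(s)+\sum_{j\ge1,\ j\ne i}M_j\Gamma_j'(s)+O(h).\tag{15}$$

For $s\le0$ the sum vanishes. Hence (a) holds there, and $\Lambda=O(1)$. The same argument applies near the root and near the leaves, where only one edge contributes.

For $s>0$ and a daughter $j\ne i$, (14) gives $M_j\le Ce^{-cU(s)^2}$. The sum in (15) is thus $O(\omega'e^{-cU^2})$. This tends to zero uniformly, because $\omega'(s)\to0$ as $s\to0$, while $U\to\infty$ uniformly away from $s=0$. This completes the proof of (a).

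Substituting (15) in (7) gives $\Lambda=U'\widetilde B+O(1)$ for $0<s\le\delta_0$, where

$$\widetilde B=(1-h\kappa\cdot EZ)\sum_{j\ge1,\ j\ne i}\frac{M_j}{\xi'\cdot F}\,\frac{E^{\mathsf T}\Gamma_j'}{\omega'},\qquad\|\widetilde B\|\le Ce^{-cU^2}.$$

*The limit at the junction.* Fix $U>0$ and take $s=\omega^{-1}(hU)$. Then $s\to0$ and $s/h=Us/\omega(s)\to\infty$. In particular, $M_0\to0$ by (14). For each fixed $r$,

$$\frac{q-\xi_j(s+hr)}h\to E(b)(Z-Ua_{ji})-r\,\vec t(b).$$

By (14) and dominated convergence, $M_j\to f_je^{-\|Z-Ua_{ji}\|^2/2}$ for every daughter $j$. Since $\xi'\cdot F=M+o(1)$, we conclude that $\widetilde B\to B_e(U,Z)$, uniformly for $\|Z\|\le R$. Dominated convergence in the variable $U$ now gives

$$\int_0^{\delta_0}U'\sup_{\|Z\|\le R}\|\widetilde B-B_e\|\,ds\to0.$$

Finally, let $0<\delta<\delta_0$. By (9), $\int_\delta^\ell U'\sup_Z\|B_e\|\,ds\to0$. The estimates above show that $[\delta,\ell-\delta]$ contributes $o(1)$ to (8), and that each end interval contributes at most $C\delta+o(1)$. Letting $\delta\to0$ proves (8). ∎

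### Proof of Lemma 4

By Theorem 1 and Lemma 3(a), $\gamma_x'-\xi_x'\to0$ uniformly in $x$ and $s$. In particular, the curves $\gamma_x$ satisfy (12) with a common constant. By Lemma 3(b), their unit tangents satisfy

$$\vec t_x(s)=\xi_x'(s)+h\lambda EZ_x(s)/u+o(h),\tag{16}$$

uniformly in $x$, and locally uniformly away from the nodes.

Write $\sigma=\sigma_x$. Formula (1) takes the form

$$\sigma^{-1}\langle\mu_{\gamma_x},\mu_{\gamma_y}\rangle=\int_0^{|x|}I(s)\,\|\gamma_x'(s)\|\,ds,$$

where $I(s)$ is $\sigma^{-1}$ times the inner integral over $\gamma_y$. Split the spatial exponent into two halves, and apply (12) to one of them. This gives

$$0\le I(s)\le C\exp\Big(-\frac{\operatorname{dist}(\gamma_x(s),\gamma_y)^2}{2\sigma^2}\Big).\tag{17}$$

By bounded convergence, it suffices to find the limit of $I(s)$ for almost every $s$. If $s>|x\wedge y|$, the distance in (17) has a positive limit, so $I(s)\to0$.

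Now let $s<|x\wedge y|$, and suppose that $\xi_x(s)$ is not a node. Near $s$, both paths coincide with one edge $\xi$. For $s'\to s$ we have

$$\gamma_y(s')-\gamma_x(s)=(s'-s)\big(\xi'(s)+o(1)\big)+hE\big(Z_y(s)-Z_x(s)\big).\tag{18}$$

*The case $\eta<\infty$.* Put $s'=s+\sigma r$. By (18) and (16),

$$\frac{\gamma_y(s')-\gamma_x(s)}\sigma\to r\xi'+\eta E(z_y-z_x),\qquad \frac{\vec t_y(s')-\vec t_x(s)}{\sigma_t}\to\theta r\kappa.$$

The second limit uses $h=O(\sigma_t)$ if $\lambda=0$, and $h=o(\sigma_t)$ if $\theta=0$. For all $r$ in the range of integration, we also have $\|\gamma_y(s')-\gamma_x(s)\|\ge\sigma(c|r|-C)$. Dominated convergence therefore gives

$$I(s)\to e^{-\eta^2\|z_x-z_y\|^2}\int_{\mathbb R}e^{-(1+\theta^2\|\kappa\|^2)r^2}\,dr=\sqrt\pi\,w\,e^{-\eta^2\|z_x-z_y\|^2}.$$

This proves (10).

When $\eta=0$, the argument uses only the bound on $Z_x$ and $Z_y$, and not their convergence. It therefore applies equally to moving points $x_N\to x$ and $y_N\to y$. The limit is continuous on the compact set $T\times T$, so the convergence is uniform.

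*The case $\eta=\infty$, with $\lambda=0$.* If $x=y$, the last term of (18) vanishes, and the same computation gives $I(s)\to\sqrt\pi\,w$.

Suppose instead that neither point is an ancestor of the other. By Lemma 1(a), their lanes are distinct just after crossing $x\wedge y$, and they remain distinct down to the root. The point of $\gamma_y$ nearest to $\gamma_x(s)$ has parameter $s'=s+O(h)$, by (12). The normal component of (18) then gives

$$\operatorname{dist}(\gamma_x(s),\gamma_y)\ge h\big(\|z_x(s)-z_y(s)\|-o(1)\big).$$

Since $h/\sigma\to\infty$, (17) shows that $I(s)\to0$. ∎

## References

[1] La Manno, G., et al.: RNA velocity of single cells. Nature 560 (2018).

[2] Maignant, E., Conrad, T., von Tycowicz, C.: VeloTree: Inferring single-cell trajectories from RNA velocity fields with varifold distances. arXiv:2604.02380 (2026).

[3] Maignant, E., Conrad, T., von Tycowicz, C.: Tree inference with varifold distances. Geometric Science of Information, 290–299 (2025). arXiv:2507.11313.

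[4] Nadaraya, E.A.: On estimating regression. Theory Probab. Appl. 9, 141–142 (1964).

[5] Watson, G.S.: Smooth regression analysis. Sankhyā A 26, 359–372 (1964).

[6] Kaltenmark, I., Charlier, B., Charon, N.: A general framework for curve and surface comparison and registration with oriented varifolds. CVPR, 3346–3355 (2017).

[7] Koltchinskii, V., Sakhanenko, L., Cai, S.: Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging: nonparametric kernel estimation and hypotheses testing. Ann. Statist. 35 (2007).

[8] Chang, X., Hu, Q., Mostajeran, C.: Sampling design and confidence tubes for integral curves on Riemannian manifolds. arXiv:2611.00771 (2026).

[9] Simultaneous inference for integral curves of noisy vector fields under geometric dependence. arXiv:2612.15854 (2026).

[10] Meng, L., Wang, S.: A statistical theory of graph regularization for RNA velocity near developmental bifurcations. arXiv:2608.11670 (2026).

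[11] Zhao, Z., Ni, Q.: Matched queries for curvature and density at branching junctions. arXiv:2609.01319 (2026).

[12] Smirnov, S.K.: Decomposition of solenoidal vector charges into elementary solenoids and the structure of normal one-dimensional currents. St. Petersburg Math. J. 5 (1994).

[13] Santambrogio, F.: A Dacorogna–Moser approach to flow decomposition and minimal flow problems. arXiv:1310.2738 (2013).

[14] Kim, Y.-H., Milman, E.: A generalization of Caffarelli's contraction theorem via (reverse) heat flow. Math. Ann. 354 (2012).

[15] Song, Y., et al.: Score-based generative modeling through stochastic differential equations. ICLR (2021).

[16] Cover, T.M., Thomas, J.A.: Elements of Information Theory, 2nd edn. Wiley (2006).

[17] Felsenstein, J.: Cases in which parsimony or compatibility methods will be positively misleading. Syst. Zool. 27, 401–410 (1978).

[18] Fukunaga, K., Hostetler, L.: The estimation of the gradient of a density function, with applications in pattern recognition. IEEE Trans. Inform. Theory 21, 32–40 (1975).

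[19] Simões Pereira, J.M.S.: A note on the tree realizability of a distance matrix. J. Combin. Theory 6, 303–310 (1969).

[20] Saitou, N., Nei, M.: The neighbor-joining method: a new method for reconstructing phylogenetic trees. Mol. Biol. Evol. 4, 406–425 (1987).

[21] Kalaghatgi, P., Pfeifer, N., Lengauer, T.: Family-joining: a fast distance-based method for constructing generally labeled trees. Mol. Biol. Evol. 33, 2720–2734 (2016).

[22] Atteson, K.: The performance of neighbor-joining methods of phylogenetic reconstruction. Algorithmica 25, 251–278 (1999).

[23] Bishop, R.L.: There is more than one way to frame a curve. Amer. Math. Monthly 82, 246–251 (1975).
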